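# Linear Models Need $(\varepsilon n)^{\Theta(1/\varepsilon)}$ Fixed Features to Be $\varepsilon$-Robust Optimal Under Strategic Behavior

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who publishes a scoring rule may know only some of the actions that people can take in response. Tang, Ho and Liu (2021) judge a rule with bounded scores by its worst case over the unknown actions, and state that some linear rule is always optimal. We show that this statement fails, already for two binary features and a linear utility, and we determine how far it can be repaired by adding features.

Suppose there are $n$ binary features, the utility is a weighted average of them, and the rule must be linear in $N$ derived features chosen before the weights and the known actions. For each fixed $\varepsilon\in(0,1)$, the least $N$ that keeps the loss in worst-case utility within $\varepsilon$ has order $n^m$, where $m$ is the least polynomial degree that does so in a one-dimensional problem. Linear rules lose exactly $1/4$, and $o(n^2)$ features do asymptotically no better. As $\varepsilon\to0$ and $\varepsilon n\to\infty$, the least $N$ is $(\varepsilon n)^{(\beta/2+o(1))/\varepsilon}$, where $\beta=0.2801\ldots$ is Bernstein's constant. A positive guarantee on every instance that admits one requires $2^n$ features.

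## 1 Introduction

Published decision rules change the behavior of the people they evaluate. A student who knows the grading formula may study, copy, or find a shortcut that the teacher never considered. Tang, Ho and Liu (2021) model this by letting the decision maker know only a subset of the agent's actions. A rule is *robust optimal* if it has the best guarantee over all action sets containing that subset.

Their main theorem states that a linear rule is always robust optimal. This would be valuable, because one small and transparent family of rules would then serve every utility and every set of known actions. The theorem does not hold as stated. In Section 3.5 we give a course with two tests in which every linear rule guarantees zero, while rewarding the better test guarantees a quarter of the utility range.

The usual remedy for a linear model is to add features, such as interaction terms, indicators or random features. We therefore ask how many features a linear model needs to be nearly robust optimal.

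**Our contribution** We answer this question for $n$ binary features and *linear* utilities, the case that seems most favorable to linear rules. The derived features are arbitrary, but are fixed before the utility and the known actions. Utilities and scores lie in $[0,1]$.

- For each fixed loss $\varepsilon$, polynomial features are optimal among all feature maps, up to a constant factor in their number. For $\varepsilon\to0$ and $\varepsilon n\to\infty$, the optimal number is $(\varepsilon n)^{(0.1400\ldots+o(1))/\varepsilon}$ (Theorem 1).
- We characterize the utilities for which the original theorem holds for all known action sets. On the Boolean cube, these are the utilities that depend on at most one feature (Theorem 2).
- No model with fewer than $2^n$ features has a multiplicative guarantee. For small $\varepsilon\ge n^{-1/4}$, the additive lower bound also holds for one fixed, simple set of known actions, at the cost of a logarithmic factor in the exponent (Theorem 2).

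### 1.1 Related Work

Strategic classification with known costs was studied by Hardt et al. (2016), and Kleinberg and Raghavan (2019) show that linear mechanisms suffice for a known effort model. Rosenfeld and Rosenfeld (2023) consider unknown costs. We work in the model of Tang et al. (2021), and know of no earlier lower bound on the number of features in it.

That model adapts the robust contracts of Carroll (2015); see also Walton and Carroll (2022), Dütting et al. (2019) and Zuo (2026). There the principal pays the reward and linear contracts are optimal. Here the score is free to give but bounded. The duality in Lemma 1 follows Carroll's reasoning, and the value of unrestricted rules takes the form of the conditional value-at-risk formula of Rockafellar and Uryasev (2000). Randomization helps in Carroll's model (Kambhampati, 2023; Peng and Tang, 2024), but does not evade our lower bounds.

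The idea that a small linear space is no better than low-degree polynomials is known in other settings. It underlies the pattern matrix method of Sherstov (2011), the closest technique to ours, and the linear programming bounds of Chan et al. (2016). For squared error, see Ghorbani et al. (2021), Kamath et al. (2020) and Hsu (2025). Lemma 3 is a variant of these arguments. Combined with Paturi (1992), Sherstov's method gives an exponent of order $1/\varepsilon$ for uniformly approximating capped linear functions, but leaves the constant undetermined. Our additions are the exact reduction from robust decisions to a one-sided approximation problem, the exact exponent, the sharp constant throughout the range $1/n\ll\varepsilon\ll1$, and the bound for fixed known actions.

## 2 A Model of Robust Decision-making with Fixed Features

The agent's features lie in a compact set $\mathcal X\subset\mathbb R^n$. The decision maker's utility $h:\mathcal X\to[0,1]$ is continuous and vanishes at some point $\mathbf x_0$. Tang et al. require a positive baseline utility. Adding a constant to $h$ provides one and shifts all guarantees equally. We write $a\wedge b=\min\{a,b\}$, $a_+=\max\{a,0\}$ and $\operatorname{osc}g=\max g-\min g$.

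**Action set** An action is a pair $(F,c)$, consisting of a distribution $F$ on $\mathcal X$ and a cost $c\ge0$. The decision maker knows a nonempty set $\mathcal A_d$ of actions. The agent has some set $\mathcal A_a\supseteq\mathcal A_d$. Action sets are compact.

**Decision rule** A rule is a continuous function $f:\mathcal X\to[0,1]$. Tang et al. bound scores by a constant $\bar C$, and we measure costs in units of $\bar C$. The agent maximizes $\mathbb E_Ff-c$ over $\mathcal A_a$ and breaks ties in favor of the decision maker, who receives $V_d(f|\mathcal A_a)=\mathbb E_Fh$. The guarantee of $f$ is
$$V_d(f)=\inf_{\mathcal A_a\supseteq\mathcal A_d}V_d(f|\mathcal A_a).$$

**Definition 1 (Model).** A *model* is a linear space $L$ of continuous functions on $\mathcal X$ that contains the constants. Its number of features is $\dim L$, and its rules are its members with values in $[0,1]$.

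The linear rules of Tang et al. are the rules of the model of affine functions.

**Definition 2 (Loss).** Let $\mathrm{OPT}$ be the supremum of $V_d$ over all rules, and $\mathrm{OPT}(L)$ the supremum over the rules of $L$. Define
$$\operatorname{Loss}(L,h)=\sup_{\mathcal A_d}\big(\mathrm{OPT}-\mathrm{OPT}(L)\big).$$

On $\{0,1\}^n$, a *linear utility* is $h(\mathbf x)=w^\top\mathbf x$ with $w\ge0$ and $\sum_iw_i=1$. Let $h_S$ denote the average of the features in a nonempty set $S$. Let $N(n,\varepsilon)$ be the least dimension of a model whose loss is at most $\varepsilon$ for every linear utility.

## 3 Main results: Polynomials Are the Best Fixed Features

Let $\rho_m$ be the loss of the polynomials of degree at most $m$ when $\mathcal X=[0,1]$ and $h(t)=t$. Let $E_m$ be the error of the best uniform approximation of $|y|$ on $[-1,1]$ by such polynomials. Bernstein (1914) proved that $mE_m$ converges, and the limit is $\beta=0.280169\ldots$ (Varga and Carpenter, 1985).

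**Theorem 1.**

1. *For each fixed $\varepsilon\in(0,1)$, $N(n,\varepsilon)=\Theta(n^{m(\varepsilon)})$, where $m(\varepsilon)=\min\{m:\rho_m\le\varepsilon\}$. In particular, $N(n,\varepsilon)$ is $\Theta(n)$ for $\varepsilon\ge\frac14$, is $\Theta(n^2)$ for $\frac18\le\varepsilon<\frac14$, and is $\Omega(n^3)$ for $\varepsilon<\frac18$.*
2. *As $\varepsilon\to0$ and $\varepsilon n\to\infty$,*
$$\ln N(n,\varepsilon)=\Big(\frac\beta2+o(1)\Big)\frac{\ln(\varepsilon n)}{\varepsilon}.$$

*Polynomial features attain both upper bounds. The lower bounds use only the utilities $h_S$.*

The proof has three steps. We express the loss of a model as an approximation problem, solve that problem for polynomials, and show that every small model behaves like polynomials on some set of coordinates.

### 3.1 Characterizing the loss of a model

Set $W_L(F,0)=\mathbb E_Fh$, and for $c>0$ set
$$W_L(F,c)=\sup_{g\in L,\ g\le h}\big(\mathbb E_Fg-c\operatorname{osc}g\big).$$
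For $\theta\in[0,1]$, define
$$\Phi_\theta(g)=\max_{\mathcal X}(h\wedge\theta-g)+(\operatorname{osc}g-\theta)_+,\qquad D_\theta=\inf_{g\in L}\|h\wedge\theta-g\|_\infty .$$

**Lemma 1.** *For every model $L$:*

1. *$\mathrm{OPT}(L)=\sup_{(F,c)\in\mathcal A_d}W_L(F,c)$. For $c>0$,*
$$W_L(F,c)=\min\{\mathbb E_Gh:\ \mathbb E_Fg-\mathbb E_Gg\le c\operatorname{osc}g\ \text{ for all }g\in L\}.\tag{1}$$
2. *$\mathrm{OPT}=\sup_{(F,c)\in\mathcal A_d}\max_{\theta\in[0,1]}\big(\mathbb E_F[h\wedge\theta]-c\theta\big)$.*
3. *$\operatorname{Loss}(L,h)=\sup_\theta\inf_{g\in L,\,g\le h}\Phi_\theta(g)$, and the inner infimum lies between $2D_\theta$ and $4D_\theta$.*

Part 2 corresponds to the capped rules $\min\{1,h/\theta\}$. Part 3 says that a model has small loss exactly when it approximates all the capped utilities.

*Proof Sketch.* Rescaling $g\le h$ to the range $[0,1]$ gives a rule that guarantees $\mathbb E_Fg-c\operatorname{osc}g$. Conversely, the minimizer in (1) gives a free hidden action that the agent prefers to $(F,c)$ under every rule of $L$. A second use of the minimax theorem eliminates $(F,c)$. See Appendix A. □

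Our lower bounds need only two known actions, $(\delta_{\mathbf x_0},0)$ and one action $(F,c)$. One hidden action then defeats all rules of $L$ at once. The bounds therefore hold even if the user of $L$ is told the hidden action, or draws the published rule at random.

### 3.2 The loss of polynomial rules

**Lemma 2.** *The sequence $\rho_m$ is nonincreasing, with $\rho_0=1$, $\rho_1=\frac14$, $\rho_2=\frac18$ and $\rho_m=(\beta/2+o(1))/m$.*

*Proof Sketch.* The function $t\wedge\frac12$ is an affine transform of $|y|$, which gives the asymptotic lower bound. For the upper bound we approximate $t\wedge\theta$ uniformly in $\theta$, and then correct the polynomial near $t=0$ so that it wastes almost none of the score range. See Appendix B. □

### 3.3 Reducing an arbitrary model to polynomials

For $|S|=k$, let $\bar g(t)$ be the average of $g$ over $\{\mathbf x\in\{0,1\}^n:h_S(\mathbf x)=t\}$. It is defined on the grid $T_k=\{0,\frac1k,\dots,1\}$.

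**Lemma 3.** *Let $L$ be a model on $\{0,1\}^n$ of dimension $N$. Let $0\le m<k\le n$, and suppose $q:=\frac{ek^2}{(m+1)n}\le\frac12$. There is a set $S$ of size $k$ with the following property. For every $g\in L$ with $\|g\|_\infty\le1$, some polynomial $p$ of degree at most $m$ satisfies*
$$\max_{T_k}|\bar g-p|\le\eta:=\sqrt{2Nq^{m+1}} .$$

*Proof Sketch.* An orthonormal basis of $L$ has total Fourier weight $N$, and little of its high-degree weight falls inside a random $S$. See Appendix C. □

To reach the whole range $\varepsilon n\to\infty$, we need $k=O(m)$. The next lemma shows that such a grid already forces Bernstein's constant. Let $Y_k=\{2t-1:t\in T_k\}$, with $k$ even.

**Lemma 4.** *For each $\delta\in(0,\frac12]$ there are $K$ and $m_0$ such that the following hold for all $m\ge m_0$, all even $k\ge Km$ and all polynomials $p$ of degree at most $m$.*

1. *If $|p|\le1$ on $Y_k$, then $|p|\le2$ on $[-1+\delta,1-\delta]$.*
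2. *$\max_{y\in Y_k}\big|p(y)-|y|\big|\ge(\beta-\delta)/m$.*

Part 1 is closely related to a theorem of Rakhmanov (2007), which covers a much wider range of $k$. Appendix D gives a direct proof of both parts.

### 3.4 Wrapping up

Composing a univariate polynomial with $h$ shows that the degree-$m$ model loses at most $\rho_m$. Conversely, by Lemma 3, a model with $o(n^{m+1})$ features is asymptotically no better than degree $m$ on some $h_S$. Lemmas 2 and 4 then give the constants. Appendix E contains the proof of Theorem 1.

### 3.5 Illustrating example: Student evaluation

A course has two pass/fail tests, and $h=(x_1+x_2)/2$. The teacher knows two actions. Doing nothing is free and fails both tests. Studying costs $\frac12$ and passes exactly one test, chosen uniformly. Call the latter distribution $F$.

Under the rule $\max\{x_1,x_2\}$, studying is worth $\frac12$ to the student. Any action he chooses must therefore pass a test with probability at least $\frac12$. The teacher is guaranteed $\frac14$.

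Every affine rule $f$ with values in $[0,1]$ satisfies
$$\mathbb E_Ff-f(0,0)=\tfrac12\big(f(1,1)-f(0,0)\big)\le\tfrac12 .$$
Add a free action that yields $F$ with probability $\delta$ and $(0,0)$ otherwise. The student strictly prefers it to studying, so the teacher receives at most $\delta/2$. Hence every linear rule guarantees zero, contrary to the main theorem of Tang et al.

Their proof replaces a rule by an affine function above it, such as $x_1+x_2$ here. That function can leave the allowed score range, and scaling it back weakens the incentive.

For nonlinear utilities, the theorem fails even without a bound on scores. Take $h=x_1x_2$ and a known action that is uniform on $\{0,1\}^2$, with cost $c>0$. The free action $(F,0)$ has the same mean, so every affine rule guarantees zero. The rule $Mh$ guarantees $\frac14-c/M$.

## 4 The Limits of Other Guarantees

One might hope for exact optimality on special utilities, for a multiplicative guarantee, or for much smaller models when the known actions are fixed in advance. The next theorem limits all three.

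**Theorem 2.**

1. *The affine model has zero loss for $h$ if and only if $h\wedge\theta$ is affine on $\mathcal X$ for every $\theta\in[0,1]$. On $\{0,1\}^n$, this means that $h$ depends on at most one feature. On a convex $\mathcal X$, it means that $h$ is constant.*
2. *For every model $L$ on $\{0,1\}^n$ with $\dim L<2^n$, there are a linear utility and a known action set with $\mathrm{OPT}(L)=0<\mathrm{OPT}$.*
3. *There are absolute constants $\kappa,\varepsilon_0>0$ such that the following holds for $n^{-1/4}\le\varepsilon\le\varepsilon_0$. Let $\mathcal A_d=\{(\delta_{\mathbf 0},0),(U,\frac12)\}$, where $U$ is uniform on $\{0,1\}^n$. If $\mathrm{OPT}-\mathrm{OPT}(L)\le\varepsilon$ for every linear utility, then $\dim L\ge n^{\kappa/(\varepsilon\ln(1/\varepsilon))}$.*

The worked example of Tang et al. has a utility that depends on one binary feature, so it falls in the exceptional case of part 1. The proof is in Appendix F.

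## 5 Discussions and Future Work

For a linear utility, the rules $\min\{1,w^\top\mathbf x/\theta\}$ attain the robust optimal value, with the zero rule covering the case in which no incentive is needed. Matching this one clipping operation to within $\varepsilon$ takes $(\varepsilon n)^{\Theta(1/\varepsilon)}$ fixed features.

Two assumptions matter for our lower bounds. First, the features cannot depend on the utility. Second, the score range must be comparable to the costs. For a linear utility, Lemma 1 with $g=h$ shows that affine rules lose at most the largest known cost, measured in units of that range.

We leave open the values of $\rho_m$ for $m\ge3$, and whether the logarithm in Theorem 2(3) is necessary.

## A Proof for Lemma 1

We use the minimax theorem of Sion (1958): infimum and supremum commute for a separately continuous convex–concave function on two convex sets, one of which is compact. Distributions carry the weak topology.

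**Part 1.** Let $c>0$. Since $L$ contains the constants,
$$W_L(F,c)=\sup_{g\in L}\min_G\big[\mathbb E_G(h-g)+\mathbb E_Fg-c\operatorname{osc}g\big].$$
Exchange the two operations. By homogeneity, $\sup_g[\mathbb E_Fg-\mathbb E_Gg-c\operatorname{osc}g]$ is $0$ or $+\infty$. This gives (1).

Let $(F,c)\in\mathcal A_d$, and let $g\in L$ be nonconstant with $g\le h$. Publish $f=(g-\min g)/\operatorname{osc}g$. The distribution $G$ that the agent chooses satisfies $\mathbb E_Gf\ge\mathbb E_Ff-c$. Hence
$$\mathbb E_Gh\ge\mathbb E_Gg\ge\mathbb E_Fg-c\operatorname{osc}g .$$
A constant $g\le h$ is nonpositive, and every rule guarantees $0$. If $c=0$, the zero rule guarantees $\mathbb E_Fh$ by tie-breaking. Thus $\mathrm{OPT}(L)\ge W_L(F,c)$.

Conversely, fix a rule $f\in L$, and let $(F,c)$ be the agent's choice from $\mathcal A_d$. If $c=0$, then $V_d(f)\le\mathbb E_Fh=W_L(F,0)$. Otherwise, let $G$ attain (1), and add the free action $G_\delta=(1-\delta)G+\delta F$. We have $\mathbb E_Ff-\mathbb E_{G_\delta}f\le(1-\delta)c<c$, so this action is the unique best response. Hence $V_d(f)\le W_L(F,c)+\delta$ for every $\delta\in(0,1)$.

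**Part 2.** Apply part 1 to the model of all continuous functions. Given $g\le h$, put $\theta=(\max g)_+$. Then $g\le h\wedge\theta$. Also $\operatorname{osc}g\ge\theta$, because $g(\mathbf x_0)\le0$. So $g$ has value at most $\mathbb E_F[h\wedge\theta]-c\theta$, and $h\wedge\theta$ has at least this value. For $c=0$, take $\theta=1$.

**Part 3.** By parts 1 and 2, it suffices to take the supremum over single known actions. Adding $(\delta_{\mathbf x_0},0)$ changes nothing, and actions with $c=0$ or $c>1$ cause no loss. Therefore
$$\operatorname{Loss}(L,h)=\sup_\theta\ \sup_{F,\ 0<c\le1}\ \inf_{g\in L,\,g\le h}\big[\mathbb E_F(h\wedge\theta-g)+c(\operatorname{osc}g-\theta)\big].$$
The infimum is finite and concave in $c\in[0,1]$, so allowing $c=0$ does not change the supremum. The bracket is affine in $(F,c)$ and convex in $g$. Exchanging the last two operations gives $\inf_g\Phi_\theta(g)$.

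For $g\le h$, let $a$ and $b$ be the two terms of $\Phi_\theta(g)$. Since $g(\mathbf x_0)\le0$, we have $\max g\le\operatorname{osc}g\le\theta+b$. Hence $-b\le h\wedge\theta-g\le a$, and shifting $g$ gives $2D_\theta\le a+b$.

Conversely, an approximation with error $D$ can be shifted so that $0\le h\wedge\theta-g\le2D$. Then $\operatorname{osc}g\le\theta+2D$, and so $\Phi_\theta(g)\le4D$. □

## B Proof for Lemma 2

We use the following classical facts here and below (DeVore and Lorentz, 1993). Let $p$ have degree at most $m$, with $|p|\le1$ on $[-1,1]$.

- *Markov and Bernstein:* $|p'(y)|\le\min\{m^2,\ m/\sqrt{1-y^2}\}$ on $[-1,1]$.
- *Growth bound:* $|p(z)|\le|z+\sqrt{z^2-1}|^m$ for complex $z$, using the branch of modulus at least $1$.
- *Jackson:* a $2\pi$-periodic function with a $1$-Lipschitz derivative is within $O(m^{-2})$ of a trigonometric polynomial of degree at most $m$. A $1$-Lipschitz one is within $O(1/m)$ of its convolution with an even, nonnegative trigonometric polynomial of degree at most $m$ and integral $1$.

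Monotonicity of $\rho_m$ is clear, and $\rho_0=1$ follows from Lemma 1(3). With $y=2t-1$,
$$|y|=y+2-4\big(t\wedge\tfrac12\big).\tag{2}$$
Hence $\rho_m\ge2D_{1/2}=E_m/2$ for $m\ge1$. This gives the asymptotic lower bound. It also gives $\rho_1\ge\frac14$, since $E_1=\frac12$. The choice $g=\theta t$ has $\Phi_\theta(g)=\theta(1-\theta)$, so $\rho_1=\frac14$.

**Degree two.** Every quadratic satisfies $g(\frac34)-g(\frac14)=\frac12(g(1)-g(0))$. Take $\theta=\frac34$ and $g\le t$, and let $a,b$ be as in Appendix A. Then $g(\frac34)\le\frac14+\frac12(\frac34+b)$. So $a\ge\frac18-\frac b2$, and $\rho_2\ge\frac18$.

For the upper bound with $\theta\ge\frac12$, take $g=t-\frac12(t-\theta+\frac12)^2$. It is nondecreasing, has oscillation $\theta$, and satisfies $0\le t-g\le\frac18$ on $[0,\theta]$. Thus $\Phi_\theta(g)\le\frac18$.

For $\theta\le\frac12$, take $s=\max\{2\theta,\frac23\}$ and $g=\theta\big(1-(1-t/s)^2\big)$. Then $0\le g\le t\wedge\theta$. The difference $t\wedge\theta-g$ is convex on $[0,\theta]$ and on $[\theta,1]$. Its values at $0$, $\theta$ and $1$ are $0$, at most $\max\{\frac\theta4,\frac8{81}\}$, and at most $\frac\theta4$. Again $\Phi_\theta(g)\le\frac18$.

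**Approximating the kink.** Bernstein determined the asymptotic error for a kink at a fixed point. We need an upper bound that is uniform in the point.

Let $0<\theta<1$, write $2\theta-1=\cos\tau$ with $\tau\in(0,\pi)$, and put $s=\sin\tau=2\sqrt{\theta(1-\theta)}$. Define
$$H(u)=|\sin(u/2)|,\qquad \omega(u)=\frac{2s(1+\sin u)}{1+s},\qquad J(u)=\omega(u)H(u-\tau)+\omega(-u)H(u+\tau).$$
Both $J$ and $|\cos u-\cos\tau|$ are even, and their derivatives jump by $2s$ at $\pm\tau$. Their difference therefore has a Lipschitz derivative, with an absolute constant. By Jackson's theorem, it is within $O(m^{-2})$ of an even trigonometric polynomial of degree at most $m$.

Substitute $y=\sin(u/2)$ into an even best approximation of $|y|$ of degree $2m-2$. This approximates $H$ within $E_{2m-2}$ by an even trigonometric polynomial of degree at most $m-1$. Using it in place of $H$ in $J$ gives an even trigonometric polynomial of degree at most $m$, with error at most
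$$\big(\omega(u)+\omega(-u)\big)E_{2m-2}=\frac{4s}{1+s}E_{2m-2}.$$
Even trigonometric polynomials are polynomials in $\cos u=2t-1$. Also, $t\wedge\theta$ is an affine function minus $\frac14|\cos u-\cos\tau|$. So for degree $m$, uniformly in $\theta$,
$$D_\theta\le\frac{s}{1+s}E_{2m-2}+O(m^{-2}).\tag{3}$$
The cases $\theta\in\{0,1\}$ are trivial.

**Controlling the range.** Let $\Delta=E_{2m-2}+Cm^{-2}$, for a sufficiently large absolute constant $C$. If $\theta\le\frac1{36}$, then $s\le\frac13$, and (3) gives $\inf\Phi_\theta\le4D_\theta\le\Delta$.

If $\theta>\frac1{36}$, then (3) gives $g$ of degree at most $m$ with $0\le t\wedge\theta-g\le\Delta$. Put
$$r=\lceil\sqrt m\rceil,\qquad \tilde g=g+(t-g)(1-t)^r .$$
Then $g\le\tilde g\le t$, so $t\wedge\theta-\tilde g\le\Delta$. For large $m$, we bound $\tilde g$ on the two sides of $\theta$:

- On $[0,\theta]$, we have $t-\tilde g\le\Delta rt\le t$, so $0\le\tilde g\le\theta$.
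- On $[\theta,1]$, we have $0\le\theta-\Delta\le\tilde g\le\theta+2(35/36)^r$.

Thus $\rho_{m+r}\le\Delta+2(35/36)^r=(\beta/2+o(1))/m$. Since $r=o(m)$ and $\rho_m$ is monotone, the lemma follows. □

## C Proof for Lemma 3

Let $g_1,\dots,g_N$ be an orthonormal basis of $L$ under the uniform distribution. Expand each in the characters $\chi_A(\mathbf x)=(-1)^{\sum_{i\in A}x_i}$, and put $\sigma_A=\big(\sum_i\hat g_i(A)^2\big)^{1/2}$. By Parseval, $\sum_A\sigma_A^2=N$. By Cauchy–Schwarz, $|\hat g(A)|\le\sigma_A$ for every $g\in L$ with $\|g\|_\infty\le1$.

A uniformly random $S$ of size $k$ contains a given set of size $j\le k$ with probability $\pi_j=\binom kj/\binom nj\le(k/n)^j$. For $j>m$,
$$\binom nj\pi_j^2=\binom kj\pi_j\le\Big(\frac{ek}{j}\Big)^j\Big(\frac kn\Big)^j\le q^j .$$
By Cauchy–Schwarz again,
$$\mathbb E_S\sum_{A\subseteq S,\ |A|>m}\sigma_A\le\sqrt N\Big(\sum_{j>m}q^j\Big)^{1/2}\le\eta .$$
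Fix $S$ for which the sum is at most $\eta$.

If $A\not\subseteq S$, then $\bar\chi_A=0$. If $A\subseteq S$, then $|\bar\chi_A|\le1$, and $\bar\chi_A$ agrees on $T_k$ with a polynomial of degree at most $|A|$. This is the symmetrization of Minsky and Papert (1969): a product of $j$ distinct variables from $S$ averages to $\binom{kt}{j}/\binom kj$. The polynomial $p=\sum_{A\subseteq S,\,|A|\le m}\hat g(A)\bar\chi_A$ has the required property. □

## D Proof for Lemma 4

**Part 1.** Let $M>0$ be the maximum of $|p|$ on $[-1+\delta,1-\delta]$, attained at $y_0$. The growth bound gives $|p|\le4^mM$ on $[-1,1]$.

Choose an integer $r$ with $(1-\delta/2)^r\le\frac12$. At $y_0$, the polynomial $1-2(\frac{1-y}2)^r$ is nonnegative and the polynomial $2(\frac{1+y}2)^r-1$ is nonpositive. So some convex combination $\varphi$ of them vanishes at $y_0$. It satisfies $\varphi(\pm1)=\pm1$, $|\varphi|\le1$ and $|\varphi'|\le r$ on $[-1,1]$.

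Let $Q=p\,(1-\varphi^2)^m$. It has degree at most $(2r+1)m$, is bounded by $1$ on $Y_k$, and has $|Q(y_0)|=M$. Let $y_1$ maximize $|Q|$ on $[-1,1]$. Then $1-\varphi(y_1)^2\ge\frac14$, which implies $1-|y_1|\ge1/(8r)$.

Between $y_1$ and $0$ there is a grid point within $2/k$ of $y_1$. Bernstein's inequality gives
$$\|Q\|_\infty\le1+\frac2k(2r+1)m\sqrt{8r}\,\|Q\|_\infty .$$
For $k\ge4(2r+1)\sqrt{8r}\,m$, we conclude that $M\le\|Q\|_\infty\le2$.

**Part 2.** Let $\gamma$ be the error on $Y_k$. We may assume $\gamma\le1/m$. Put $\xi=\delta/4$.

Convolving $|\cos u|$ with Jackson's kernel gives a polynomial $P$ of degree at most $m$ with $\big|P(y)-|y|\big|=O(1/m)$ and $|P'(y)|\le(1-y^2)^{-1/2}$. Thus $p-P=O(1/m)$ on $Y_k$. By part 1, the same holds on $[-1+\xi,1-\xi]$ once $K$ is large.

By Bernstein's inequality, $(p-P)'=O_\xi(1)$ on $I=[-1+2\xi,1-2\xi]$. So $p(y)-|y|$ is $O_\xi(1)$-Lipschitz on $I$. Every point of $I$ is within $2/k$ of a grid point in $I$, and hence
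$$(1-2\xi)E_m\le\max_I\big|p(y)-|y|\big|\le\gamma+O_\xi(1/k).$$
Since $mE_m\to\beta<1$, the claim follows for large $K$ and $m_0$. □

## E Proof for Theorem 1

**Upper bounds.** Let $h$ be a linear utility, and let $p\le t$ on $[0,1]$ have degree at most $m$. Then $p\circ h\le h$ is a polynomial of degree at most $m$ on the cube, and $\Phi_\theta(p\circ h)\le\Phi_\theta(p)$. By Lemma 1(3), the degree-$m$ model loses at most $\rho_m$. Its dimension is at most $(en/m)^m$ for $1\le m\le n$.

For part 1, take $m=m(\varepsilon)$. For part 2, take $m=\lceil(\beta/2+\delta)/\varepsilon\rceil$, apply Lemma 2, and let $\delta\to0$.

**Lower bound in part 1.** Let $m=m(\varepsilon)-1$, so that $\rho_m>\varepsilon$. Fix $k$ with $(16m^2+4)/k\le(\rho_m-\varepsilon)/2$. Let $L$ have dimension $N$ and loss at most $\varepsilon$ for every $h_S$. For large $n$, take $S$ and $\eta$ from Lemma 3. We claim that
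$$\rho_m\le\operatorname{Loss}(L,h_S)+4\gamma,\qquad\text{where }\gamma=\eta+\frac{4m^2+1}{k}.\tag{4}$$
Since $\rho_m\le1$, we may assume $\eta\le1$.

Fix $\theta$ and $g\in L$ with $g\le h_S$. As $\Phi_\theta(0)\le1$, it suffices to consider $g$ with $\Phi_\theta(g)\le1$, which implies $\|g\|_\infty\le1$. Averaging preserves the bound $g\le h_S$ and does not increase either term of $\Phi_\theta$.

Let $p$ be the polynomial from Lemma 3, so $|p|\le2$ on $T_k$. On $[0,1]$, Markov's inequality gives $\|p\|_\infty\le2+m^2\|p\|_\infty/k$. Hence $\|p\|_\infty\le4$ and $\|p'\|_\infty\le8m^2$. If $t'$ is a grid point nearest to $t$, then
$$|p(t)-\bar g(t')|+|t-t'|\le\gamma .$$
It follows that $p-\gamma\le t$ on $[0,1]$ and $\Phi_\theta(p-\gamma)\le\Phi_\theta(g)+4\gamma$. Lemma 1(3) now gives (4).

By (4), $\eta\ge(\rho_m-\varepsilon)/8$. Therefore $N=\Omega(q^{-m-1})=\Omega(n^{m(\varepsilon)})$.

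**Lower bound in part 2.** Fix $\delta\in(0,\beta/2)$, and take $K$ from Lemma 4, enlarged to an even integer. Set
$$m=\Big\lfloor\frac{\beta-2\delta}{2\varepsilon}\Big\rfloor,\qquad k=Km .$$
Eventually $m\ge m_0$, $k\le n$ and $q\le eK^2/(\varepsilon n)\le\frac12$. Take $S$ from Lemma 3.

If $\operatorname{Loss}(L,h_S)\le\varepsilon$, then by Lemma 1(3) some $g\in L$ is within $\varepsilon/2$ of $h_S\wedge\frac12$. So a polynomial of degree at most $m$ is within $\varepsilon/2+\eta$ of $t\wedge\frac12$ on $T_k$. By (2) and Lemma 4(2),
$$\frac{\beta-\delta}{m}\le2\varepsilon+4\eta\le\frac{\beta-2\delta}{m}+4\eta .$$
Thus $\eta\ge\delta/(4m)$, and
$$\ln N\ge(m+1)\ln\frac{\varepsilon n}{eK^2}-\ln\frac{32m^2}{\delta^2}=\Big(\frac\beta2-\delta-o(1)\Big)\frac{\ln(\varepsilon n)}{\varepsilon}.$$
Letting $\delta\to0$ completes the proof. □

## F Proof for Theorem 2

**Part 1.** By Lemma 1(3), the loss is zero exactly when every $D_\theta$ is zero, that is, when every $h\wedge\theta$ is affine. Taking $\theta=1$ shows that $h$ must be affine.

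On the cube, flip coordinates so that $h=\sum_iw_ix_i$ with $w\ge0$. Suppose two weights $w_i,w_j$ are positive, and take $\theta=w_i\wedge w_j$. With the other coordinates set to zero, $h\wedge\theta=\theta\max\{x_i,x_j\}$, which is not affine. Conversely, every function of one bit is affine.

On a convex set, a nonconstant affine $h$ capped at half its maximum has a kink on the segment from a minimizer to a maximizer.

**Part 2.** The functions $\prod_{i\in S}(1-x_i)$ form a basis of the functions on the cube. So for some nonempty $S$, the indicator of $Z=\{h_S=0\}$ is not in $L$. Choose a signed measure $\psi$ that annihilates $L$ and has $\psi(Z)=-1$. Since $L$ contains the constants, $\psi(Z^c)=1$.

Let $F$ be uniform on $Z^c$ and $G$ uniform on $Z$. For small $\delta>0$, both $F-\delta\psi|_{Z^c}$ and $G+\delta\psi|_Z$ are nonnegative measures of mass $1-\delta$. Their difference is $F-G-\delta\psi$. Hence
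$$\mathbb E_Fg-\mathbb E_Gg\le(1-\delta)\operatorname{osc}g\qquad\text{for all }g\in L .$$
Take $h=h_S$ and $\mathcal A_d=\{(\delta_{\mathbf 0},0),(F,1-\delta)\}$. By (1), $\mathrm{OPT}(L)=0$. By Lemma 1(2) with $\theta=1/|S|$, $\mathrm{OPT}\ge\delta/|S|>0$.

**Part 3.** We use two absolute constants.

- By Stirling's formula, there is $c_0>0$ such that, for large $k$, a variable $t\sim\mathrm{Bin}(k,\frac12)/k$ takes each grid value within $3/\sqrt k$ of $\frac12$ with probability at least $c_0/\sqrt k$.
- By the growth bound, there is $C$ such that a polynomial of degree at most $m$ that is bounded by $4$ on $[\frac14,\frac34]$ is bounded by $4e^{Cm\varrho}$ within complex distance $\varrho\le\frac1{16}$ of $[\frac38,\frac58]$.

Set
$$r=\lceil\log_2(1/\varepsilon)\rceil,\qquad \ell=2\Big\lfloor\frac{c_0}{200\,\varepsilon r^3}\Big\rfloor,\qquad k=(r\ell)^2,\qquad s=\frac\ell k,\qquad m=\Big\lfloor\frac{e^{-C}}{s}\Big\rfloor .$$
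Then
$$rs=\frac1{\sqrt k},\qquad \frac sr\ge\frac{100\,\varepsilon}{c_0},\qquad m=\Theta\Big(\frac1{\varepsilon r}\Big).$$
As $\varepsilon\to0$, we have $k/m\to\infty$ and $r/m\to0$. For small $\varepsilon_0$, we also have $k\le n$ and $q\le\varepsilon^{-3}/n\le n^{-1/4}$.

Take $S$ from Lemma 3. It suffices to show $\eta>\varepsilon^2$, because this gives $\dim L\ge\frac12n^{(m+1)/4-1}$. Suppose instead that $\eta\le\varepsilon^2$.

Under $U$, $t=h_S$ has the binomial law above. The function $\phi(\theta)=\mathbb E[t\wedge\theta]-\theta/2$ is concave and symmetric about $\frac12$, so $\mathrm{OPT}=\phi(\frac12)$. By Lemma 1(1), some $g\in L$ with $g\le h_S$ satisfies
$$\mathbb E_Ug-\tfrac12\operatorname{osc}g\ge\max\{0,\ \mathrm{OPT}-2\varepsilon\}.$$
Since $\mathbb E_Ug\le\frac12$, we have $\operatorname{osc}g\le1$. Since $g(\mathbf 0)\le0\le\max g$, we have $\|g\|_\infty\le1$. Put $\theta=\max g\le\operatorname{osc}g$, and let $R(t)=t\wedge\theta-\bar g(t)\ge0$. Then
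$$2\varepsilon\ge\phi(\tfrac12)-\phi(\theta)+\mathbb E R(t).\tag{5}$$

**Case 1:** $|\theta-\frac12|\ge1/\sqrt k$. Almost everywhere, $\phi'(u)=\Pr[t>u]-\frac12$. By the central limit theorem, this is at most $-\frac14$ for $u\ge\frac12+\frac1{2\sqrt k}$. By symmetry and concavity,
$$\phi(\tfrac12)-\phi(\theta)\ge\frac1{8\sqrt k}=\frac{rs}8>2\varepsilon,$$
which contradicts (5).

**Case 2:** $|\theta-\frac12|<1/\sqrt k$. Let $p$ be the polynomial from Lemma 3. By Lemma 4(1), $|p|\le4$ on $[\frac14,\frac34]$. Cauchy's estimate with radius $2r/m$ gives $|p^{(2r)}|\le4(e^Cm)^{2r}\le4s^{-2r}$ on $[\frac38,\frac58]$.

Let $\nabla^{2r}$ be the central difference of order $2r$ with step $s$. Consider a grid point $t$ with $v=|t-\theta|\le s/4$. The derivative bound gives $|\nabla^{2r}\bar g(t)|\le4+4^r\eta$. The second difference of $u\mapsto u\wedge\theta$ is $-(s-|u-\theta|)_+$, so
$$|\nabla^{2r}(\cdot\wedge\theta)(t)|=\binom{2r-2}{r-1}(s-v)-\binom{2r-2}{r-2}v\ge\binom{2r}r\frac s8 .$$
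Every coefficient of $\nabla^{2r}$ has modulus at most $\binom{2r}r$, and $\binom{2r}r\ge4^r/(2r+1)$. Since $R\ge0$, for small $\varepsilon_0$ we obtain
$$\sum_{|i|\le r}R(t+is)\ge\frac s8-(2r+1)\big(4^{1-r}+\eta\big)\ge\frac s{16}.$$

There are at least $\ell/2$ such grid points $t$. The resulting points $t+is$ are distinct grid points within $3/\sqrt k$ of $\frac12$. Hence
$$\mathbb ER(t)\ge\frac{c_0}{\sqrt k}\cdot\frac\ell2\cdot\frac s{16}=\frac{c_0s}{32r}>2\varepsilon,$$
which again contradicts (5). □
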